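# Multipliers without Constraint Qualifications for Convex Continuous-Time Maximization Problems, and When They Are Bounded

Claude

*Autonomous unpublished manuscript*

We study continuous-time maximization problems whose cost and constraint functions are convex in the unknown, measurable in time and bounded on bounded sets. Every local maximizer is shown to have a measurable multiplier, without any constraint qualification. The multiplier can be taken essentially bounded if the constraints do not depend on time, or if they vary continuously and the intersection pattern of the sets they exclude never changes. For general time dependence we find the weakest qualification that gives $L_p$ multipliers at global maximizers, and we show that the hypotheses of a theorem of Vicanović and Marinković do not suffice. Finally, convex isoperimetric constraints are added. If all constraint functions switch between finitely many time-independent ones, bounded multipliers again exist without any qualification, with a bound independent of the horizon and of the isoperimetric levels.

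Keywords: Continuous-time programming, reverse convex constraints, isoperimetric constraints, optimality conditions, bounded multipliers.

2020 Mathematics Subject Classification: 90C30, 90C46, 90C26.

## 1. Introduction

This paper is devoted to the problem

$$\text{(P)}\qquad \begin{aligned}&\text{maximize}\quad J(x(\cdot))=\int_0^T f(t,x(t))\,dt\\ &\text{subject to}\quad g(t,x(t))\ge 0\ \text{ a.e. in }[0,T],\quad x(\cdot)\in L_\infty([0,T],\mathbb R^n).\end{aligned}$$

The function $f$ and the components $g_1,\dots,g_m$ of $g$ are convex in $x$, measurable in $t$ and bounded on bounded sets. They need not be differentiable. Each constraint removes an open convex set, so the feasible set is usually not convex.

Continuous-time programming goes back to Bellman [6]. Its recent multiplier rules rest on constraint qualifications. For smooth, possibly nonconvex data, do Monte and de Oliveira used Mangasarian–Fromovitz and constant rank conditions [10, 11]. Do Monte, Moreira and de Oliveira [12] obtained asymptotic conditions without a qualification, and in [16] they passed to exact multipliers under a condition called AKKT-regularity.

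The nonsmooth problem (P) was treated by Vicanović and Marinković [20], by means of the theorem of the alternative of Arutyunov, Zhukovskiy and Marinković [3]. Their main result [20, Theorem 3.4] asserts that a global maximizer has an essentially bounded multiplier, provided that a linearized system is regular and that $g(t,z(t))>0$ a.e. for some $z(\cdot)$. Vicanović [19] applied the same tool to isoperimetric constraints. For such constraints the classical Lagrange principle for Lyapunov problems [1, 5] is also available, but it uses a Slater-type condition to keep the multiplier of the cost from vanishing.

We remove both hypotheses of [20, Theorem 3.4] and determine exactly when its conclusion holds.

- Every local maximizer has a measurable multiplier, whose least pointwise norm is given by a formula. It is essentially bounded in several cases, among them that of *arbitrary* convex constraints independent of $t$ (Theorem 3.4).
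- For general time dependence we give the weakest constraint qualification for $L_p$ multipliers at global maximizers, $1\le p\le\infty$ (Theorem 3.5). Some condition is unavoidable. Example 3.6 satisfies all hypotheses of [20, Theorem 3.4] and has no integrable multiplier, so that theorem is not valid as stated.
- With convex isoperimetric constraints added, bounded multipliers still exist without any qualification, provided that all constraint functions switch between finitely many time-independent ones (Theorem 3.8). The cost may depend measurably on time. In this setting we also obtain necessary and sufficient conditions for local and global optimality (Corollary 3.9).

The finite-dimensional background is known. That reverse convex constraints need no further qualification goes back to Arrow, Hurwicz and Uzawa [2]. Our proof of this fact follows the penalty argument of McShane [15] and the pseudonormality idea of Bertsekas and Ozdaglar [7]. Nonsmooth versions and their relation to error bounds are found in Ye and Zhang [21]. Our constant $H$ is modelled on the formula of Peña, Vera and Zuluaga [17] for Hoffman's constant [14]. Polyhedrality of convex hulls of reverse convex sets is due to Hillestad and Jacobsen [13] and Sen and Sherali [18]. Our contribution consists of the bounds that are uniform in time, the exact criteria, and the truncation of multipliers in Lemma 3.7, which replaces the Slater condition for integral constraints.

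Section 2 contains the notation and the finite-dimensional lemmas. Section 3 treats (P) and then the isoperimetric problem, each followed by an example.

## 2. Preliminaries

We first fix the notation and then collect the tools needed in Section 3.

### 2.1. Notation

A prime denotes transposition, and vector inequalities are understood componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum norm, $B(x,r)$ for a closed ball, $\operatorname{co}$ for the convex hull and $\partial$ for the convex subdifferential. For real $s$ let $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$.

Let $\gamma=(\gamma_i)_{i\in I}$ be a finite family of convex functions $\mathbb R^n\to\mathbb R$. We call $X=\{x:\gamma(x)\ge0\}$ a *reverse convex set*. The *nerve* $\mathcal N(\gamma)$ is the family of nonempty sets $S\subset I$ for which the system $\gamma_i(z)<0$, $i\in S$, is solvable.

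For $x\in X$ let $A(x)=\{i:\gamma_i(x)=0\}$. For nonempty $S\subset A(x)$ put

$$\sigma_S(x)=\operatorname{dist}\Big(0,\ \operatorname{co}\bigcup_{i\in S}\partial\gamma_i(x)\Big).$$

Suppose that $\gamma_i(z)\le-\delta<0$ for all $i\in S$. Then every element $a$ of this convex hull satisfies $\langle a,z-x\rangle\le-\delta$, and so

$$\sigma_S(x)\ge \delta/\|z-x\|.\tag{2.1}$$

Consequently the number

$$H(\gamma,x)=\max\{1/\sigma_S(x):\ S\in\mathcal N(\gamma),\ S\subset A(x),\ |S|\le n\}$$

is always finite. A maximum over the empty set is taken to be $0$.

### 2.2. Auxiliary results

Measurability in $[0,T]\times\mathbb R^d$ refers to the product of the Lebesgue and Borel $\sigma$-algebras. Functions that are measurable in $t$ and continuous in $x$ are measurable in this sense. We use two classical theorems.

**(T1)** ([9, Theorems III.22 and III.23]) The projection onto $[0,T]$ of a measurable subset of $[0,T]\times\mathbb R^d$ is Lebesgue measurable. On this projection the set has a sequence of measurable selections whose values are dense in each section.

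**(T2)** ([4]) Suppose that a multifunction on $[0,T]$ has a measurable graph and nonempty closed values contained in a fixed ball of $\mathbb R^d$. Then the integrals of its measurable selections form a compact convex set.

In the next two lemmas $\varphi:\mathbb R^n\to\mathbb R$ is convex, $\hat x\in X$, and $G(y)=\max_{i\in A(\hat x)}\gamma_i(y)^+$.

**Lemma 2.1.** *If $\hat x$ is a local maximizer of $\varphi$ on $X$ and $a\in\partial\varphi(\hat x)$, then*

$$\varphi(\hat x)-\varphi(y)\le\|a\|\,H(\gamma,\hat x)\,G(y)\qquad\forall y\in\mathbb R^n.$$

**Proof.** We may assume $a\ne0$. Choose a ball $B=B(\hat x,r)$ on which the inactive constraints are positive and such that $\hat x$ maximizes $\varphi$ on $X\cap B$. Then $\langle a,x-\hat x\rangle\le0$ on $X\cap B$. For $k\in\mathbb N$ let $x_k$ maximize

$$\Phi_k(x)=\langle a,x-\hat x\rangle-\|x-\hat x\|^2-k\sum_{i\in I}(\gamma_i(x)^-)^2$$

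on $B$. Since $\Phi_k(x_k)\ge0$, every cluster point $x^*$ of $(x_k)$ lies in $X\cap B$ and satisfies $\|x^*-\hat x\|^2\le\langle a,x^*-\hat x\rangle\le0$. Thus $x_k\to\hat x$.

Take $a_i^k\in\partial\gamma_i(x_k)$ and replace $\gamma_i$ in $\Phi_k$ by its minorant $\gamma_i(x_k)+\langle a_i^k,\cdot-x_k\rangle$. The resulting function is differentiable, does not exceed $\Phi_k$, and equals $\Phi_k$ at $x_k$. Hence for large $k$ its gradient vanishes at $x_k$:

$$a-2(x_k-\hat x)+\sum_{i\in I}u_i^ka_i^k=0,\qquad u_i^k=2k\gamma_i(x_k)^-.\tag{2.2}$$

Along a subsequence, $a_i^k\to a_i\in\partial\gamma_i(\hat x)$ and the set $S=\{i:\gamma_i(x_k)<0\}$ is constant. This set is nonempty because $a\neq0$, and it is contained in $A(\hat x)$. The points $x_k$ themselves show that $S\in\mathcal N(\gamma)$, so $\sigma_S(\hat x)>0$ by (2.1).

It follows that $(u^k)$ is bounded along this subsequence. Otherwise, division of (2.2) by $\|u^k\|_1$ would give $0\in\operatorname{co}\{a_i:i\in S\}$. Passing to the limit and using Carathéodory's theorem for cones, we obtain

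$$-a=\sum_{i\in S_0}u_ia_i,\qquad u_i\ge0,\quad S_0\subset S,\quad 1\le|S_0|\le n.$$

Here $S_0\in\mathcal N(\gamma)$ and $\|a\|\ge\sigma_{S_0}(\hat x)\sum u_i$. Therefore

$$\varphi(\hat x)-\varphi(y)\le\langle a,\hat x-y\rangle=\sum_{i\in S_0}u_i\langle a_i,y-\hat x\rangle\le\sum_{i\in S_0}u_i\gamma_i(y)\le\|a\|H(\gamma,\hat x)G(y).\qquad\square$$

The following lemma is the usual link between exact penalties and multipliers.

**Lemma 2.2.** *Let $c\ge0$. The inequality $\varphi(\hat x)-\varphi(y)\le cG(y)$ holds for all $y$ if and only if there is $u\ge0$ such that*

$$\|u\|_1\le c,\qquad u'\gamma(\hat x)=0,\qquad \varphi(y)+u'\gamma(y)\ge\varphi(\hat x)\quad\forall y\in\mathbb R^n.$$

*In that case $u$ can be chosen with at most $n$ nonzero components.*

**Proof.** Such a vector $u$ is supported in $A(\hat x)$, so $u'\gamma\le cG$. This proves sufficiency.

Conversely, suppose that $\hat x$ minimizes $\varphi+cG$. By the sum and maximum rules,

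$$0\in\partial\varphi(\hat x)+c\operatorname{co}\Big(\{0\}\cup\bigcup_{i\in A(\hat x)}\partial\gamma_i(\hat x)\Big).$$

Thus $a+\sum_{i\in A(\hat x)}u_ia_i=0$ with $a\in\partial\varphi(\hat x)$, $a_i\in\partial\gamma_i(\hat x)$, $u\ge0$ and $\|u\|_1\le c$. Keep $a$ and the $a_i$ fixed, and replace $u$ by a basic optimal solution of the linear program of minimizing $\sum u_i$ over the nonnegative solutions of this equation. This solution has at most $n$ nonzero components. Extended by zero, it satisfies $0\in\partial(\varphi+u'\gamma)(\hat x)$. $\square$

The last two lemmas are essentially known; compare [7, 21] and [13, 18], respectively. We include short proofs of the forms that we need.

**Lemma 2.3.** *If $X\neq\emptyset$ and $K\subset\mathbb R^n$ is compact, there is $\rho>0$ such that $\operatorname{dist}(x,X)\le\rho\max_{i\in I}\gamma_i(x)^-$ for all $x\in K$.*

**Proof.** Put $P=\max_i\gamma_i^-$. If the nerve is empty, then $X=\mathbb R^n$. Otherwise choose $\delta>0$ and points $z_S$, $S\in\mathcal N(\gamma)$, with $\gamma_i(z_S)\le-2\delta$ for $i\in S$. Let $M>0$ bound all distances $\|y-z_S\|$ with $\operatorname{dist}(y,K)\le1$. Put $c=\delta/(2M)$ and $\tau=\min\{\delta,c\}$.

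Let $x\in K$ and $P(x)\le\tau$, and let $y$ minimize $P+c\|\cdot-x\|$ on $\mathbb R^n$. Then $P(y)\le\delta$ and $\|y-x\|\le P(x)/c\le1$. Suppose that $P(y)>0$. The set $S=\{i:\gamma_i(y)=-P(y)\}$ then belongs to the nerve. For $y_s=y+s(y-z_S)$, $s>0$, convexity gives

$$\gamma_i(y_s)\ge\gamma_i(y)+s(\gamma_i(y)-\gamma_i(z_S))\ge-P(y)+s\delta,\qquad i\in S.$$

By continuity of the other constraints, $P(y_s)\le P(y)-s\delta$ for small $s$. Since $c\|y_s-y\|\le s\delta/2$, this contradicts the choice of $y$. Hence $y\in X$ and $\operatorname{dist}(x,X)\le P(x)/c$.

For the remaining $x\in K$ we have $\operatorname{dist}(x,X)\le\tau^{-1}P(x)\max_K\operatorname{dist}(\cdot,X)$. $\square$

**Lemma 2.4.** *If $X$ is nonempty and compact, there is a finite set $V\subset X$ such that $\max_X\varphi=\max_V\varphi$ for every convex $\varphi:\mathbb R^n\to\mathbb R$.*

**Proof.** Let $V$ be the set of extreme points of $\operatorname{co}X$. Then $V\subset X\subset\operatorname{co}V$, so it suffices to show that $V$ is finite.

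Suppose that distinct $v,w\in V$ have the same active set. By convexity, $\gamma_i(v+s(v-w))\ge0$ for $i\in A(v)$ and $s>0$. Hence $v+s(v-w)\in X$ for small $s>0$, and $v$ is not extreme. Thus $|V|\le2^{|I|}$. $\square$

## 3. Optimality conditions

Let $I=\{1,\dots,m\}$. Throughout this section we make the following assumption.

**(A)** The real-valued functions $f$ and $g_i$, $i\in I$, are convex in $x\in\mathbb R^n$, Lebesgue measurable in $t$, and bounded on bounded subsets of $[0,T]\times\mathbb R^n$.

Up to a null set of times, these are the standing assumptions of [20]. They imply that $f(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. We write $X(t)=\{x:g(t,x)\ge0\}$ and $\mathcal N(t)=\mathcal N(g(t,\cdot))$.

**Definition 3.1.** A feasible function $\hat x(\cdot)$ is a *maximizer of radius* $\varepsilon>0$ if $J(x(\cdot))\le J(\hat x(\cdot))$ for all feasible $x(\cdot)$ with $\|x-\hat x\|_{L_\infty}\le\varepsilon$. It is a *local maximizer* if this holds for some $\varepsilon$, and a *global maximizer* if it holds for every $\varepsilon$.

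**Lemma 3.2.** *If $\hat x(\cdot)$ is a maximizer of radius $\varepsilon$ for* (P)*, then for a.e. $t$ the point $\hat x(t)$ maximizes $f(t,\cdot)$ on $X(t)\cap B(\hat x(t),\varepsilon)$. For a global maximizer the same holds on $X(t)$.*

**Proof.** The set of pairs $(t,x)$ with $x\in X(t)\cap B(\hat x(t),\varepsilon)$ and $f(t,x)>f(t,\hat x(t))$ is measurable. By (T1), take a measurable selection on its projection, and extend it by $\hat x(\cdot)$ elsewhere. This gives a feasible function within distance $\varepsilon$ of $\hat x(\cdot)$. Its cost exceeds $J(\hat x(\cdot))$ unless the projection is a null set. For the last assertion take $\varepsilon=1,2,\dots$ $\square$

For a feasible $\hat x(\cdot)$ and a.e. $t$ we put

$$A(t)=\{i:g_i(t,\hat x(t))=0\},\qquad G(t,y)=\max_{i\in A(t)}g_i(t,y)^+,$$

$$H(t)=H(g(t,\cdot),\hat x(t)),\qquad \ell(t)=\operatorname{dist}(0,\partial_xf(t,\hat x(t))).$$

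The function $G$ is measurable in $t$ and continuous in $y$, and $\ell$ is essentially bounded. Let $\mathcal C(t)$ be the closed convex cone generated by $X(t)-\hat x(t)$.

**Definition 3.3.** The *modulus of the problem* and the *modulus of the constraints* at $\hat x(\cdot)$ are, respectively,

$$\mu(t)=\inf\{c\ge0:\ f(t,\hat x(t))-f(t,y)\le c\,G(t,y)\ \ \forall y\in\mathbb R^n\},$$

$$\kappa(t)=\inf\{c\ge0:\ \operatorname{dist}(\hat x(t)-y,\mathcal C(t))\le c\,G(t,y)\ \ \forall y\in\mathbb R^n\}.$$

Both infima are attained when finite. By a *multiplier* we mean a measurable function $[0,T]\to\mathbb R^m$ satisfying conditions (1)–(3) below, which are those of [20, Theorem 3.4].

**Theorem 3.4.** *Assume* (A)*, and let $\hat x(\cdot)$ be a local maximizer for* (P)*. Then there is a measurable function $\hat u:[0,T]\to\mathbb R^m$ such that for a.e. $t$:*

(1) $\hat u(t)\ge0$;

(2) $\hat u'(t)g(t,\hat x(t))=0$;

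(3) $f(t,x)+\hat u'(t)g(t,x)\ge f(t,\hat x(t))+\hat u'(t)g(t,\hat x(t))$ *for all* $x\in\mathbb R^n$;

(4) $\hat u(t)$ *has at most $n$ nonzero components, and* $\|\hat u(t)\|_1=\mu(t)\le\ell(t)H(t)<\infty$.

*Every multiplier $u(\cdot)$ satisfies $\|u(t)\|_1\ge\mu(t)$ a.e. Hence a multiplier in $L_p$, $1\le p\le\infty$, exists if and only if $\mu\in L_p$.*

*Moreover, $\hat u(\cdot)\in L_\infty([0,T],\mathbb R^m)$ in each of the following cases:*

(a) *$g$ does not depend on $t$ or, more generally, there are only finitely many different maps $g(t,\cdot)$;*

(b) *$g(\cdot,x)$ is continuous for each $x$, and $\mathcal N(t)$ is the same for all $t\in[0,T]$;*

(c) *each $g_i(t,x)$ is a maximum of finitely many functions $\langle a_{ij},x\rangle+b_{ij}(t)$ with constant vectors $a_{ij}$;*

(d) *there are $\delta>0$ and $z(\cdot)\in L_\infty([0,T],\mathbb R^n)$ with $g_i(t,z(t))\le-\delta$ for a.e. $t$ and all $i\in A(t)$.*

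**Proof.** By continuity, it suffices to test $y\in\mathbb Q^n$ in the definition of $\mu$. Hence the sets $\{\mu\le c\}$ are measurable. Lemma 3.2 and Lemma 2.1, applied with the subgradient of least norm, give $\mu(t)\le\ell(t)H(t)<\infty$ a.e.

By Lemma 2.2, for a.e. $t$ every vector satisfying (1)–(3) has sum norm at least $\mu(t)$, and some vector satisfies (1)–(4). In (3) it again suffices to test rational points. Thus the set of pairs $(t,u)$ satisfying (1)–(3), with $\|u\|_1=\mu(t)$ and at most $n$ nonzero components, is measurable. Now (T1) provides $\hat u(\cdot)$.

It remains to bound $H(t)$ in the four cases.

(a) For each of the finitely many maps and each $S$ in its nerve, fix a point at which the components with indices in $S$ are negative. Only finitely many points are chosen. So their norms are at most some $M$, and the relevant values are at most some $-\delta<0$. By (2.1),

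$$H(t)\le(M+\|\hat x\|_{L_\infty})/\delta\quad\text{a.e. in }[0,T],\tag{3.1}$$

where $M$ and $\delta$ depend only on the given maps.

(b) Fix $t_0$. Choose $\delta>0$ and points $z_S$, $S\in\mathcal N(t_0)$, with $g_i(t_0,z_S)\le-2\delta$ for $i\in S$. For $t$ near $t_0$ we have $g_i(t,z_S)\le-\delta$, $i\in S$. Since $\mathcal N(t)=\mathcal N(t_0)$, inequality (2.1) bounds $H(t)$ for a.e. $t$ near $t_0$. Finitely many such neighbourhoods cover $[0,T]$.

(c) Each $\sigma_S$ is the distance from the origin to the convex hull of a subset of the finite set $\{a_{ij}\}$. Hence $H(t)$ takes finitely many values, all of them finite.

(d) By (2.1), $H(t)\le\|z-\hat x\|_{L_\infty}/\delta$ a.e. $\square$

Note that the inequality in (d) has the sign opposite to that of the Slater condition in [20]. The convexity of $g$ is essential in (a): for $f(t,x)=x$ and $g(t,x)=-x^2$ there is no multiplier at all.

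The next theorem identifies the weakest constraint qualification for (P).

**Theorem 3.5.** *Let $g$ satisfy* (A)*, let $\hat x(\cdot)$ be feasible, and let $1\le p\le\infty$. Then $\kappa$ is measurable, $\kappa(t)\le H(t)$ a.e., and the following assertions are equivalent.*

(i) *A multiplier in $L_p$ exists for every $f$ satisfying* (A) *for which $\hat x(\cdot)$ is a global maximizer.*

(ii) *A multiplier in $L_p$ exists for every such $f$ of the form $\langle a(t),x\rangle$.*

(iii) $\kappa\in L_p$.

**Proof.** Put

$$\Pi(t)=\{a:\ \|a\|\le1,\ \langle a,z-\hat x(t)\rangle\le0\ \ \forall z\in X(t)\}.$$

This is the unit ball of the polar cone of $\mathcal C(t)$, so $\operatorname{dist}(w,\mathcal C(t))=\max_{a\in\Pi(t)}\langle a,w\rangle$. Let $\mu(t,a)\in[0,\infty]$ be the modulus $\mu(t)$ formed with the cost $\langle a,\cdot\rangle$. Then

$$\kappa(t)=\sup_{a\in\Pi(t)}\mu(t,a),$$

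and Lemma 2.1 gives $\kappa(t)\le H(t)<\infty$.

The graph of $\Pi$ is measurable, because it suffices to test $z$ along the dense sequence of selections of $X(\cdot)$ given by (T1). The function $\mu(t,a)$ is measurable, because it suffices to test rational $y$. The set $\{\kappa>c\}$ is the projection of $\{(t,a):a\in\Pi(t),\ \mu(t,a)>c\}$. Hence $\kappa$ is measurable.

Clearly (i) implies (ii). Assume (ii). By (T1) there is a measurable selection $a(t)\in\Pi(t)$ with $\mu(t,a(t))\ge\kappa(t)/2$ a.e. The function $\hat x(\cdot)$ is a global maximizer for the cost $\langle a(t),x\rangle$. Theorem 3.4 then shows that $\mu(\cdot,a(\cdot))\in L_p$, which gives (iii).

Assume (iii), and let $f$ be as in (i). By Lemma 3.2, for a.e. $t$ every $a\in\partial_xf(t,\hat x(t))$ belongs to the polar cone of $\mathcal C(t)$. Therefore

$$f(t,\hat x(t))-f(t,y)\le\langle a,\hat x(t)-y\rangle\le\|a\|\,\kappa(t)\,G(t,y).$$

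Thus $\mu\le\ell\kappa$ a.e., and (i) follows from Theorem 3.4. $\square$

**Example 3.6.** Let $n=1$ and consider the problem

$$\begin{aligned}&\text{maximize}\quad\int_0^1x(t)\,dt\\&\text{subject to}\quad -t\,x(t)\ge0,\quad 1-x(t)\ge0\quad\text{a.e. in }[0,1].\end{aligned}$$

Its global maximizer is $\hat x\equiv0$. At $z\equiv-1$ both constraints are strictly positive a.e.

The linearized system of [20, Lemma 3.2] consists of $\phi_0=-x$, $\phi_1=tx$ and $\phi_2=x-1$. For its regularity [20, Definition 3.3] it suffices to find, whenever $|x|\ge2$, a sign $e$ with $e\,\partial_x\phi_j\ge1/2$ for every $j$ attaining $\max_j\phi_j(t,x)$.

- For $x\le-2$ only $j=0$ attains the maximum, and $e=-1$ works.
- For $x\ge2$ the index $0$ does not attain it, and the index $1$ can do so only if $t\ge1-1/x\ge1/2$. Hence $e=1$ works.

Thus all hypotheses of [20, Theorem 3.4] hold. However, (2) forces $\hat u_2=0$, and (3) then forces $\hat u_1(t)=1/t$, which is not integrable. The step that fails in [20] is formula (4) there. The theorem of the alternative gives an inequality for constant vectors, and that formula uses it with an arbitrary function under the integral sign.

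In this example $\mu(t)=\kappa(t)=\ell(t)H(t)=1/t$, so the estimates in Theorems 3.4 and 3.5 are attained. The nerve is constant on $(0,1]$, so not even one instant can be exempted in case (b). Replacing the coefficient $t$ by $1/\lceil1/t\rceil$ shows that "finitely many" cannot be weakened to "countably many" in case (a).

We now add isoperimetric constraints, which couple different instants:

$$\text{(P}'\text{)}\qquad\begin{aligned}&\text{maximize}\quad J(x(\cdot)),\quad x(\cdot)\in L_\infty([0,T],\mathbb R^n),\\&\text{subject to}\quad\int_0^Th(t,x(t))\,dt\ge b,\qquad g(t,x(t))\ge0\ \text{ a.e. in }[0,T].\end{aligned}$$

Here $b\in\mathbb R^q$, and Definition 3.1 applies without change. Besides (A) we assume the following.

**(B)** There are maps $g^\nu:\mathbb R^n\to\mathbb R^m$ and $h^\nu:\mathbb R^n\to\mathbb R^q$, $\nu=1,\dots,N$, with convex components, and a measurable function $\omega:[0,T]\to\{1,\dots,N\}$, such that $g(t,\cdot)=g^{\omega(t)}$ and $h(t,\cdot)=h^{\omega(t)}$.

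The case $N=1$ is that of time-independent constraints. No further restriction is placed on $f$, and no strictly feasible function is required. In particular, affine equality constraints of both kinds are allowed.

Without a Slater condition, minimizing sequences of the dual problem may be unbounded. The next lemma allows us to truncate them, by one rule that serves all costs at once. Its use of sets of common maximizers is in the spirit of facial reduction [8].

**Lemma 3.7.** *Let $Y_\nu$ be finitely many nonempty compact reverse convex sets, and let $h^\nu:\mathbb R^n\to\mathbb R^q$ have convex components. Put $\psi_\nu(\lambda)=\max_{Y_\nu}\lambda'h^\nu$. There is a constant $C_0$ such that every $\lambda\in\mathbb R^q_+$ has a decomposition $\lambda=\alpha+\beta$, with $\alpha,\beta\in\mathbb R_+^q$ and $\|\alpha\|_1\le C_0$, for which*

$$\max_{Y_\nu}(\varphi+\lambda'h^\nu)=\max_{Y_\nu}(\varphi+\alpha'h^\nu)+\psi_\nu(\beta)\tag{3.2}$$

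*holds for all $\nu$ and all $1$-Lipschitz functions $\varphi:Y_\nu\to\mathbb R$.*

**Proof.** Take finite sets $V_\nu\subset Y_\nu$ from Lemma 2.4. For $v=(v_\nu)\in\prod_\nu V_\nu$ let

$$K_v=\{\lambda\ge0:\ \lambda'h^\nu(v_\nu)\ge\lambda'h^\nu(w)\ \text{ for all }\nu\text{ and all }w\in V_\nu\}.$$

These finitely many polyhedral cones cover $\mathbb R^q_+$. By Lemma 2.4, $\lambda'h^\nu(v_\nu)=\psi_\nu(\lambda)$ for $\lambda\in K_v$. Fix a finite set $E_v$ of generators of $K_v$, normalized by $\|e\|_1=1$.

For nonempty $E\subset E_v$, the set

$$M_\nu(E)=\{x\in Y_\nu:\ e'h^\nu(x)-\psi_\nu(e)\ge0\ \ \forall e\in E\}$$

contains $v_\nu$ and is again reverse convex. There are only finitely many such sets. Hence Lemma 2.3 gives a single $\rho>0$ such that, for all of them,

$$\operatorname{dist}(x,M_\nu(E))\le\rho\sum_{e\in E}\big(\psi_\nu(e)-e'h^\nu(x)\big)\qquad\forall x\in Y_\nu.\tag{3.3}$$

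Let $\Lambda>0$ be a common Lipschitz constant of the components of $h^\nu$ on $Y_\nu$, for all $\nu$.

The case $\lambda=0$ is trivial, so let $0\neq\lambda\in K_v$. By Carathéodory's theorem, $\lambda=\sum_{j=1}^kc_je_j$ with $k\le q$, distinct $e_j\in E_v$ and $0<c_1\le\dots\le c_k$. Put

$$\theta_j=\rho\Big(1+\Lambda\sum_{i<j}c_i\Big).$$

Let $s$ be the first index with $c_s>\theta_s$, or $s=k+1$ if there is none. Define $d_j=c_j$ for $j<s$ and $d_j=\theta_s$ for $s\le j\le k$, and set

$$\alpha=\sum_{j=1}^kd_je_j,\qquad\beta=\sum_{j=s}^k(c_j-\theta_s)e_j.$$

The coefficients of $\beta$ are positive because the $c_j$ are nondecreasing. For every $j$ we have $d_j\le\rho(1+\Lambda\sum_{i<j}d_i)$, and so

$$1+\Lambda\sum_{i\le j}d_i\le(1+\rho\Lambda)\Big(1+\Lambda\sum_{i<j}d_i\Big).$$

Consequently $\|\alpha\|_1\le C_0:=((1+\rho\Lambda)^q-1)/\Lambda$.

If $s=k+1$, then $\beta=0$ and (3.2) is trivial. Otherwise let $x$ maximize $\varphi+\alpha'h^\nu$ on $Y_\nu$, and let $y$ be a point of $M_\nu(\{e_s,\dots,e_k\})$ nearest to $x$. Put

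$$\Delta=\sum_{j\ge s}\big(\psi_\nu(e_j)-e_j'h^\nu(x)\big).$$

By (3.3), $\|y-x\|\le\rho\Delta$. Hence

$$(\varphi+\alpha'h^\nu)(y)-(\varphi+\alpha'h^\nu)(x)\ge-\Big(1+\Lambda\sum_{j<s}c_j\Big)\rho\Delta+\theta_s\Delta=0.$$

So $y$ also maximizes $\varphi+\alpha'h^\nu$. It maximizes each $e_j'h^\nu$ with $j\ge s$, and therefore $\beta'h^\nu$. The two summands of $\varphi+\lambda'h^\nu$ thus have a common maximizer, which proves (3.2). $\square$

**Theorem 3.8.** *Let maps $g^\nu,h^\nu$ as in* (B) *and numbers $R,\varepsilon>0$ be given, and put $r=\varepsilon/(3\sqrt n)$. There is a constant $C$, depending only on these data and not on $T$, $\omega$, $b$ or $f$, with the following property.*

*Assume* (A) *and* (B)*. Let $\hat x(\cdot)$ be a maximizer of radius $\varepsilon$ for* (P′) *with $\|\hat x\|_{L_\infty}\le R$, and let $L>0$ be a Lipschitz constant of all $f(t,\cdot)$ on $B(0,R+\varepsilon)$. Then there exist $\hat\lambda\in\mathbb R^q$ and $\hat u(\cdot)\in L_\infty([0,T],\mathbb R^m)$ such that for a.e. $t$:*

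(1) $\hat\lambda\ge0$, $\hat u(t)\ge0$ *and* $\|\hat\lambda\|_1+\|\hat u(t)\|_1\le CL$;

(2) $\hat\lambda'\big(\int_0^Th(s,\hat x(s))\,ds-b\big)=0$ *and* $\hat u'(t)g(t,\hat x(t))=0$;

(3) $\hat x(t)$ *minimizes* $f(t,\cdot)+\hat\lambda'h(t,\cdot)+\hat u'(t)g(t,\cdot)$ *on* $\mathbb R^n$;

(4) $\hat x(t)$ *maximizes* $f(t,\cdot)+\hat\lambda'h(t,\cdot)$ *on* $X(t)\cap B(\hat x(t),r)$.

**Proof.** *Step 1: reduction to finitely many compact sets.* Fix a finite cover of $B(0,R)$ by balls $B(p_j,r)$, and let $Q_j=p_j+[-2r,2r]^n$. Let $j(t)$ be the first index with $\hat x(t)\in B(p_j,r)$. Then $j(\cdot)$ is measurable, and for a.e. $t$

$$B(\hat x(t),r)\subset Q_{j(t)}\subset B(\hat x(t),\varepsilon)\subset B(0,R+\varepsilon).\tag{3.4}$$

A cube is defined by affine inequalities, so the sets $\{g^\nu\ge0\}\cap Q_j$ are compact and reverse convex. Apply Lemma 3.7 to those that are nonempty, each paired with its map $h^\nu$. The resulting constant $C_0$ depends only on $g^\nu$, $h^\nu$, $R$ and $\varepsilon$.

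Put $Y(t)=X(t)\cap Q_{j(t)}$ and $\hat J=J(\hat x(\cdot))$. By (3.4), $\hat x(\cdot)$ maximizes $J$ among the measurable selections of $Y(\cdot)$ that satisfy the integral constraints.

*Step 2: there is no duality gap.* The multifunction

$$\Gamma(t)=\{(f(t,x),h(t,x)):x\in Y(t)\}$$

has compact values in a fixed ball. Its graph is measurable, since the distance to $\Gamma(t)$ can be computed on countable dense subsets of the finitely many sets $Y(t)$. By (T1), each measurable selection of $\Gamma$ comes from a measurable selection of $Y$. By (T2), the set

$$Z=\Big\{\Big(J(x(\cdot)),\int_0^Th(t,x(t))\,dt\Big):\ x(\cdot)\text{ is a measurable selection of }Y\Big\}$$

is therefore compact and convex. For $\lambda\ge0$ define

$$D(\lambda)=\max_{(w_0,w)\in Z}\big(w_0+\lambda'(w-b)\big)=\int_0^T\max_{x\in Y(t)}\big(f(t,x)+\lambda'h(t,x)\big)\,dt-\lambda'b.$$

The second equality follows by selecting maximizers with (T1). The function $D$ is continuous, and $D\ge\hat J$ on $\mathbb R^q_+$.

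For $\eta>0$, the set $Z$ is disjoint from the closed convex set $\{(w_0,w):w_0\ge\hat J+\eta,\ w\ge b\}$. Strict separation gives $(\lambda_0,\lambda)\ge0$ such that

$$\lambda_0w_0+\lambda'w<\lambda_0(\hat J+\eta)+\lambda'b\qquad\forall(w_0,w)\in Z.$$

Feasibility of $\hat x(\cdot)$ excludes $\lambda_0=0$. Hence $D(\lambda/\lambda_0)<\hat J+\eta$, and so $\inf_{\lambda\ge0}D(\lambda)=\hat J$.

*Step 3: the infimum is attained.* Given $\lambda\ge0$, decompose $\lambda/L=\alpha+\beta$ by Lemma 3.7. Use (3.2) with $\varphi=f(t,\cdot)/L$ and integrate. This is possible because the decomposition depends neither on $\varphi$ nor on the set $Y(t)$. We obtain

$$D(\lambda)=D(L\alpha)+L\Big(\int_0^T\max_{x\in Y(t)}\beta'h(t,x)\,dt-\beta'b\Big)\ge D(L\alpha),$$

where the inequality follows from feasibility of $\hat x(\cdot)$. Thus $D$ has the same infimum on $\mathbb R^q_+$ as on the compact set $\{\lambda\ge0:\|\lambda\|_1\le C_0L\}$. Choose $\hat\lambda$ in this set with $D(\hat\lambda)=\hat J$. Then

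$$\hat J=D(\hat\lambda)\ge\hat J+\hat\lambda'\Big(\int_0^Th(t,\hat x(t))\,dt-b\Big)\ge\hat J.$$

Equality in the second inequality is the first part of (2). Equality in the first shows that $\hat x(t)$ maximizes $f(t,\cdot)+\hat\lambda'h(t,\cdot)$ on $Y(t)$ for a.e. $t$. By (3.4), this gives (4).

*Step 4: the pointwise multiplier.* The integrand $f+\hat\lambda'h$ satisfies (A). By (4), $\hat x(\cdot)$ is a local maximizer for (P) with this integrand. Its subgradients at $\hat x(t)$ have norm at most $(1+\Lambda_1C_0)L$, where $\Lambda_1$ is a Lipschitz constant of all components of the maps $h^\nu$ on $B(0,R+\varepsilon)$.

Theorem 3.4 and (3.1) now give $\hat u(\cdot)\ge0$ satisfying (3), the second part of (2), and

$$\|\hat u(t)\|_1\le(1+\Lambda_1C_0)L\,(M+R)/\delta\quad\text{a.e.}$$

Hence (1) holds with $C=C_0+(1+\Lambda_1C_0)(M+R)/\delta$. $\square$

**Corollary 3.9.** *Assume* (A) *and* (B)*. A feasible $\hat x(\cdot)$ is a local maximizer for* (P′) *if and only if, for some $r>0$, there is $\hat\lambda\ge0$ satisfying condition* (4) *and the first equality of condition* (2) *in Theorem 3.8. It is a global maximizer if and only if such a vector $\hat\lambda=\hat\lambda(r)$ exists for every $r>0$.*

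**Proof.** Necessity follows from Theorem 3.8. Conversely, let $x(\cdot)$ be feasible with $\|x-\hat x\|_{L_\infty}\le r$. Integrating (4) and using (2), we get

$$J(x(\cdot))\le J(\hat x(\cdot))-\hat\lambda'\Big(\int_0^Th(t,x(t))\,dt-b\Big)\le J(\hat x(\cdot)).\qquad\square$$

**Example 3.10.** The finiteness required in (B) cannot be dropped, even if only measurable multipliers are sought. Consider the problem

$$\begin{aligned}&\text{maximize}\quad\int_0^1x(t)\,dt\\&\text{subject to}\quad-\int_0^1\tau(t)x(t)\,dt\ge0,\qquad x(t)\ge0\ \text{ a.e. in }[0,1].\end{aligned}$$

Here $\tau(t)=t$, or $\tau(t)=1/\lceil1/t\rceil$, which takes countably many values. The only feasible function is $\hat x\equiv0$. Condition (3) of Theorem 3.8 would give $\hat u(t)=\hat\lambda\tau(t)-1$ a.e. For any $\hat\lambda$ this is negative for all small $t>0$, so no multipliers exist.
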